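\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Law}{\mathcal L}
\newcommand{\etaVec}{\boldsymbol\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Low-Power Capacity of State-Dependent Aggregate Noise under Finite Variance and Finite Entropy}
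\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first-order capacity, at vanishing power, of an additive
channel whose noise is a conditionally centered normalized sum of $n$ i.i.d.\
components with states known to the receiver. The dimension is fixed, and the
averaged conditional covariance is finite and nonsingular. For powers
$P_n=e^{-nr+o(n)}\to0$ with $0\le r<\infty$, the ratio of capacity to power
converges to an explicit finite limit if and only if the averaged conditional
entropy is finite at some convolution level. The limit is a single-letter
expression in the Cram\'er rate function truncated at height $r$. Neither
log-concavity nor finite Fisher information is needed. Under this criterion,
the Gaussian approximation is first-order exact at every subexponentially small
power. It stays exact at all finite exponents precisely when the averaged
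cumulant generating function dominates a Gaussian one. We also study the
capacity per unit energy. When it is finite at some level, we obtain
single-letter limits for subgaussian and for conditionally log-concave
components.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The central limit theorem is the usual reason for modeling an aggregate of many
small disturbances as Gaussian noise. For channel capacity, the justification
comes from Ihara's inequality \cite{ihara}. If $S_n$ is a normalized sum of
centered i.i.d.\ real random variables of variance $\sigma^2$, the capacity
$C_n(P)$ of the additive channel with noise $S_n$ and power $P$ satisfies
\begin{equation}
   0\le C_n(P)-\frac12\log\Bigl(1+\frac P{\sigma^2}\Bigr)
   \le D\bigl(\Law(S_n)\,\|\,N(0,\sigma^2)\bigr).
   \label{eq:ihara}
\end{equation}
By Barron's theorem \cite{barron}, the right-hand side tends to zero if it is
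ever finite. It does not decrease with $P$, however, and for skewed summands
with finite entropy and four moments it has exact order $1/n$ \cite{bcg2013}.
In that case \eqref{eq:ihara} identifies the capacity to first order only when
$P\gg1/n$.

We consider all smaller powers, in the conditional model of
\cite{ma,yeentropy,yeyao}. Let $(\xi_i,\eta_i)$ be independent copies of a pair
$(\xi,\eta)$, where $\xi\in\R^d$ and $\eta$ is a state known to the receiver.
Put
\[
   Z_i=\xi_i-\E[\xi_i\mid\eta_i],\qquad
   S_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i,\qquad
   \etaVec_n=(\eta_1,\ldots,\eta_n).
\]
Assume that $\Sigma=\E\Cov(\xi\mid\eta)$ is finite, with smallest eigenvalue
$\lambda>0$. The capacity is
\begin{equation}
   C_n(P)=\sup_{\E\|U\|^2\le P}I(U;U+S_n\mid\etaVec_n),
   \label{eq:capacity}
\end{equation}
where $U$ is independent of $(S_n,\etaVec_n)$.

Ma et al.~\cite{ma} established an entropic central limit theorem for this
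model, and Ye et al.~\cite{yeentropy} showed in dimension one that it needs only
finite entropy at some level. Under conditional log-concavity and finite Fisher
information at some level, Ye and Yao \cite{yeyao} proved a conditional version
of the Fisher-information theorem of Johnson and Barron \cite{johnson}. Using a
weak-input expansion of the type in \cite{prelov}, they deduced that the best
low-SNR slope of a \emph{fixed} finite constellation tends to the Gaussian value
$1/(2\lambda)$. Capacity also permits rare pulses of large amplitude
\cite{verdu1990,verdu2002}. This raises a question: how small can the power be
before the capacity ceases to be Gaussian, and what is it then?

The answer involves the averaged cumulant generating function and its Legendre
transform,
\[
   \Lambda(\theta)=\E\log\E\bigl[e^{\ip\theta{Z_1}}\mid\eta_1\bigr],
   \qquad
   \Lambda^*(a)=\sup_\theta\{\ip\theta a-\Lambda(\theta)\}.
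\]
Both may take the value $+\infty$. Suppose that $P_n\to0$ and
$n^{-1}\log(1/P_n)\to r<\infty$. We prove that
\begin{equation}
   \frac{C_n(P_n)}{P_n}\longrightarrow
   \Gamma(r):=\max\left\{\frac1{2\lambda},\
   \sup_{a\ne0}\frac{\min\{\Lambda^*(a),r\}}{\|a\|^2}\right\}
   \label{eq:Gamma}
\end{equation}
if and only if $\E h(S_{n_0}\mid\etaVec_{n_0})>-\infty$ for some $n_0$.
Since $\Gamma(0)=1/(2\lambda)$, two moments and finite entropy make the Gaussian
approximation valid down to $P_n=e^{-o(n)}$. This range cannot be enlarged in
general: for uniform components, $\Gamma(r)>\Gamma(0)$ for every $r>0$.

The limit is Gaussian at all finite exponents exactly when
$\Lambda(\theta)\ge\lambda\|\theta\|^2/2$ for all $\theta$. A comparison with
the Gaussian Laplace transform also governs the central limit theorem in
R\'enyi divergence of Bobkov, Chistyakov, and G\"otze \cite{bcg2019}. There the
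transform must be bounded from above. Here it must be bounded from below,
because light tails make a rare pulse easier to detect.

Letting $P\downarrow0$ before $n\to\infty$ leads to the capacity per unit energy
$\dot C_n=\lim_{P\downarrow0}C_n(P)/P$ of Verd\'u \cite{verdu1990}. Assume that
it is finite for some $n$. For subgaussian components we show that
$\dot C_n\to\Gamma(\infty)$. For conditionally log-concave components we find a
different single-letter limit, which can exceed $\Gamma(\infty)$.

The upper bounds require the divergence between a sum and its translate,
uniformly in the translation. The closest earlier estimate is due to Altschuler
and Chewi \cite[Sec.~5.3]{altschuler}. They bound this divergence, for a fixed
translation, through the Fisher matrix of one summand, and conjecture that the
inverse covariance can be used instead. We obtain the inverse-covariance limit
whenever the divergence at some level is at most quadratic for small
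translations.

Our proofs use the shifted chain rule of \cite{altschuler}. Most of the summands
perform the translation approximately, at nearly optimal cost. A small fraction
then corrects the error, outside an event of arbitrarily small exponential
order. Finite entropy pays for that event. This last step is needed because the
divergence between translates can be infinite for every $n$.

Section~\ref{sec:preliminaries} fixes notation, and
Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves
\eqref{eq:Gamma}. Section~\ref{sec:energy} treats the capacity per unit energy.
The appendices contain the splitting constructions, the exact translation, and
the convexity lemmas.

\section{Preliminaries and notation}
\label{sec:preliminaries}

The dimension $d$ is fixed, the state space is standard Borel, and $\Sigma$ is
always finite and positive definite. Logarithms are natural. The letters
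$c,c_1,c_2,\ldots$ denote finite positive constants that do not depend on $n$
or on the translation; their values may change from one proof to the next.

\subsection{Conditional information functionals}

Write $Z=\xi-\E[\xi\mid\eta]$ and $T_n=Z_1+\cdots+Z_n=\sqrt n\,S_n$. As in
\cite{yeyao}, $h(X\mid Y)$ is the random entropy of the conditional law. A law
without a density has entropy $-\infty$. For $x\in\R^d$, put
\[
   \mu_{n,x}=\Law(T_n+x,\etaVec_n),\qquad
   D_n(x)=D(\mu_{n,x}\|\mu_{n,0}).
\]
After rescaling its output, the channel in \eqref{eq:capacity} maps an input $u$
to the law $\mu_{n,\sqrt nu}$. Hence, for every probability measure $\Pi$,
\begin{equation}
   I(U;U+S_n\mid\etaVec_n)\le\E D(\mu_{n,\sqrt nU}\|\Pi),
   \label{eq:duality}
\end{equation}
with equality when $\Pi$ is the output law.

The function $C_n$ is concave and vanishes at zero, so $C_n(P)/P$ is
nonincreasing. Verd\'u's formula for channels with a zero-cost input
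\cite{verdu1990} reads
\begin{equation}
   \dot C_n=\sup_{P>0}\frac{C_n(P)}P=\sup_{x\ne0}\frac{nD_n(x)}{\|x\|^2}.
   \label{eq:verdu}
\end{equation}
Send a Gaussian input along an eigenvector for $\lambda$. Gaussian noise is the
worst noise of a given variance for this input, and therefore
\begin{equation}
   C_n(P)\ge\tfrac12\log(1+P/\lambda).
   \label{eq:gaussian-lower}
\end{equation}
We also use the Donsker--Varadhan inequality
$\int g\,d\mu\le D(\mu\|\nu)+\log\int e^g\,d\nu$.

\subsection{Cumulant generating functions}

Let $\Lambda_y(\theta)=\log\E[e^{\ip\theta Z}\mid\eta=y]$, so that
$\Lambda=\E\Lambda_\eta$. These functions are convex, lower semicontinuous, and
$[0,\infty]$-valued. Define $\Gamma(r)$ by \eqref{eq:Gamma} for
$0\le r\le\infty$, and put
\begin{equation}
   v=\min\left\{\lambda,\ \inf_{\theta\ne0}\frac{2\Lambda(\theta)}{\|\theta\|^2}\right\},
   \qquad
   w=\lim_{R\to\infty}\ \inf_{\theta\ne0}\
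   \E\min\left\{\frac{2\Lambda_\eta(\theta)}{\|\theta\|^2},R\right\}.
   \label{eq:vw}
\end{equation}

\begin{lemma}[Properties of the rate function]
\label{lem:rate}
\leavevmode
\begin{enumerate}
\item[(a)] $\Gamma$ is finite on $[0,\infty)$. Moreover,
$\Gamma(r)\downarrow1/(2\lambda)$ as $r\downarrow0$, and
$\Gamma(r)\uparrow\Gamma(\infty)=1/(2v)$ as $r\uparrow\infty$.
\item[(b)] Suppose $\Lambda^*$ is finite near $a$, and let $\zeta>0$. There is a
square-integrable $Z'$, jointly distributed with $(Z,\eta)$, such that
$\E Z'=a$ and $D(\Law(Z',\eta)\|\Law(Z,\eta))\le\Lambda^*(a)+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\subsection{Modifications and their composition}

A \emph{modification} of $T_n$ is a random vector $T'$ defined jointly with
$(T_n,\etaVec_n)$, on an enlarged probability space if necessary. Its cost is
\[
   \cost(T')=D\bigl(\Law(T',\etaVec_n)\,\|\,\mu_{n,0}\bigr).
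\]
The following is the shifted chain rule \cite[Theorem~3.1]{altschuler} in the
form that we need.

\begin{lemma}[Composition]
\label{lem:composition}
Write $T_{n+m}=T_n+\widetilde T_m$, and let $\widetilde\etaVec_m$ denote the last
$m$ states. Let $T'$ be a modification of $T_n$, and let $\Delta$ be a random
vector. Let $(\widetilde T^{[z]})_z$ be a jointly measurable family of
modifications of $\widetilde T_m$ with costs at most $g(z)$. Assume that this
family, together with $(\widetilde T_m,\widetilde\etaVec_m)$, is independent of
$(T_n,\etaVec_n,T',\Delta)$. Then
\[
   \cost\bigl(T'+\widetilde T^{[\Delta]}\bigr)\le\cost(T')+\E g(\Delta).
\]
\end{lemma}

\begin{proof}
Given $(T',\etaVec_n)$, the law of
$(\widetilde T^{[\Delta]},\widetilde\etaVec_m)$ is a mixture of the laws of
$(\widetilde T^{[z]},\widetilde\etaVec_m)$. By the chain rule and convexity, the
law of $(T',\etaVec_n,\widetilde T^{[\Delta]},\widetilde\etaVec_m)$ has
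divergence at most $\cost(T')+\E g(\Delta)$ from $\mu_{n,0}\otimes\mu_{m,0}$.
Now apply data processing.
\end{proof}

Taking $\widetilde T^{[z]}=\widetilde T_m+z$ gives
\begin{equation}
   D_{n+m}(x)\le\cost(T')+\E D_m(T_n+x-T').
   \label{eq:composition}
\end{equation}
In particular $D_{n+m}(x+x')\le D_n(x)+D_m(x')$, and so
\begin{equation}
   D_n(x)\le lD_k(x/l),\qquad l=\lfloor n/k\rfloor\ge1.
   \label{eq:subadditive}
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{The finite-entropy criterion}

\begin{theorem}[Capacity at every finite power exponent]
\label{thm:main}
Let $P_n>0$ satisfy $P_n\to0$ and $n^{-1}\log(1/P_n)\to r\in[0,\infty)$. Then
\[
   C_n(P_n)/P_n\longrightarrow\Gamma(r)
\]
if and only if
\begin{equation}
   \E h(S_{n_0}\mid\etaVec_{n_0})>-\infty\qquad\text{for some }n_0\ge1.
   \label{eq:entropy}
\end{equation}
If \eqref{eq:entropy} fails, then $C_n(P)=\infty$ for all $n\ge1$ and $P>0$.
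\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The first term of
$\Gamma(r)$ is attained by Gaussian signaling. The second is approached by
on--off signaling with pulse $\sqrt n\,a$. To first order, such a pulse conveys
the smaller of its detection exponent $n\Lambda^*(a)$ and its self-information
$nr$.

\begin{corollary}[Range of the Gaussian approximation]
\label{cor:gaussian}
Assume \eqref{eq:entropy}.
\begin{enumerate}
\item[(a)] If $P_n\to0$ and $\log(1/P_n)=o(n)$, then
$C_n(P_n)\sim P_n/(2\lambda)$.
\item[(b)] The same equivalence holds at every finite exponent if and only if
$\Lambda(\theta)\ge\lambda\|\theta\|^2/2$ for all $\theta$.
\item[(c)] If $d=1$, $\Sigma=\sigma^2$, and $\E e^{c|Z|}<\infty$ for some $c>0$,
then
\[
   \Gamma(r)=\frac1{2\sigma^2}
   \left(1+\frac{|\E Z^3|}{3\sigma^3}\sqrt{2r}+O(r)\right),\qquad r\downarrow0.
\]
\end{enumerate}
\end{corollary}

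\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main} and
Lemma~\ref{lem:rate}(a). For (c), write $m_3=\E Z^3$. The nonnegative variable
$X=\E[e^{\theta Z}-1-\theta Z\mid\eta]$ has $\E X^2=O(\theta^4)$. Thus
\[
   \Lambda(\theta)=\E\log(1+X)=\sigma^2\theta^2/2+m_3\theta^3/6+O(\theta^4).
\]
For small $a$, convexity restricts the supremum defining $\Lambda^*(a)$ to
$\theta=O(|a|)$. Completing the square gives
\[
   \frac{\Lambda^*(a)}{a^2}
   =\frac1{2\sigma^2}\Bigl(1-\frac{m_3a}{3\sigma^4}+O(a^2)\Bigr).
\]
For small $r$, the equation $\Lambda^*(a)=r$ has roots
$a_\pm=\pm\sigma\sqrt{2r}+O(r)$. The supremum in \eqref{eq:Gamma} can be
restricted to $[a_-,a_+]$, which proves (c).
\end{proof}

\begin{example}[State-dependent uniform noise]
Let $\eta$ be Bernoulli and let $Z$ be conditionally uniform on
$[-b_\eta,b_\eta]$, with $b_0,b_1>0$. In this model the slopes of fixed
constellations converge to their Gaussian values \cite{yeyao}. On the other
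hand,
\[
   \Lambda(\theta)=\E\log\frac{\sinh(b_\eta\theta)}{b_\eta\theta}
   <\frac{\sigma^2\theta^2}2,\qquad\theta\ne0.
\]
Hence $\Lambda^*(a)>a^2/(2\sigma^2)$ for all $a\ne0$, and
$\Gamma(r)>1/(2\sigma^2)$ for all $r>0$. Also
$\Lambda(\theta)\le|\theta|\E b_\eta$, so $\Gamma(r)\ge r/(\E b_\eta)^2$. The
gain over fixed constellations is therefore unbounded in $r$. By contrast,
Laplace noise has $\Lambda(\theta)=-\log(1-\sigma^2\theta^2/2)$ on its domain,
and satisfies the condition of Corollary~\ref{cor:gaussian}(b).
\end{example}

\subsection{Capacity per unit energy}

At a finite exponent, the truncation in \eqref{eq:Gamma} removes pulses much
larger than $\sqrt n$. They reappear in $\dot C_n$, through the constant
\[
   \kappa=\inf_{n\ge1}\ \limsup_{\|x\|\to\infty}\frac{nD_n(x)}{\|x\|^2}.
\]

\begin{theorem}[Limit of the capacity per unit energy]
\label{thm:energy}
Assume that $\dot C_{n_0}<\infty$ for some $n_0$. Then
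\begin{equation}
   \dot C_n\longrightarrow\max\{1/(2v),\kappa\}.
   \label{eq:energy}
\end{equation}
With $v,w$ as in \eqref{eq:vw}, the limit equals
\begin{enumerate}
\item[(a)] $1/(2v)$, if $\E e^{c\|Z\|^2}<\infty$ for some $c>0$;
\item[(b)] $1/(2w)$, if the conditional law of $\xi$ given $\eta$ has a
log-concave density almost surely.
\end{enumerate}
\end{theorem}

\begin{corollary}[Log-concave noise without states]
\label{cor:logconcave}
If $\eta$ is constant and $Z$ has a log-concave density, then
\[
   \dot C_n\longrightarrow
   \sup_{\theta\ne0}\frac{\|\theta\|^2}{4\Lambda(\theta)}\in(0,\infty].
\]
\end{corollary}

\begin{corollary}[Divergence from a fixed translate]
\label{cor:translate}
Suppose that $D_{n_0}(x)=O(\|x\|^2)$ as $x\to0$, for some $n_0$. Then, for every
$u\in\R^d$,
\[
   \E D\bigl(\Law(S_n+u\mid\etaVec_n)\,\|\,\Law(S_n\mid\etaVec_n)\bigr)
   \longrightarrow\tfrac12\ip u{\Sigma^{-1}u}.
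\]
\end{corollary}

These three results are proved in Section~\ref{sec:energy}.

\begin{remark}
Whenever $\dot C_n\to\Gamma(\infty)$ and \eqref{eq:entropy} holds, monotonicity
of $C_n(P)/P$ extends Theorem~\ref{thm:main} to $r=\infty$. This covers
Theorem~\ref{thm:energy}(a) and Corollary~\ref{cor:logconcave}. We do not claim
a single-letter form of \eqref{eq:energy} for arbitrary laws. The next example
shows that $\kappa$ cannot be omitted, even under conditional log-concavity.
\end{remark}

\begin{example}[The two orders of limits can differ]
Let $\eta\ge1$ with $\E\eta=\infty$, and take the conditional density
\[
   f(z\mid y)=k_y\exp\bigl(-|z|-\tfrac92(|z|-y)_+^2\bigr).
\]
Here $k_y\in[1/2,1]$, and the conditional variances lie in $[1/8,4]$. The
function $D_1$ is even, and
$D_1''(x)=2\E f(-x\mid\eta)+9\P(|Z+x|>\eta)\le11$. Thus $\dot C_1<\infty$.

For $|\theta|\le1$, symmetry gives
$\Lambda_y(\theta)\ge\log(1+\theta^2/16)\ge\theta^2/17$. For $|\theta|>1$, we
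have $\Lambda_y(\theta)\ge(|\theta|-1)(y-1)-\log2$, so $\Lambda(\theta)=\infty$.
Hence $v\ge2/17$. For each $y$, however, $2\Lambda_y(\theta)/\theta^2\to1/9$ as
$|\theta|\to\infty$, so $w\le1/9$. Consequently,
\[
   \lim_{r\to\infty}\Gamma(r)\le\frac{17}4<\frac92\le\lim_{n\to\infty}\dot C_n<\infty.
\]
\end{example}

\section{Proof of the finite-entropy criterion}
\label{sec:proof}

The constructions in this section use only the following consequence of
\eqref{eq:entropy}:
\begin{equation}
   \Law(T_{n_0}\mid\etaVec_{n_0})\text{ has a density almost surely.}
   \label{eq:density}
\end{equation}

\subsection{Splitting of the conditional laws}

Extracting a regular component from each summand is a classical device; see
\cite{bally} for its use in the central limit theorem. We need two versions in
which that component has probability close to one.

\begin{lemma}[Two splittings]
\label{lem:splitting}
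Assume \eqref{eq:density}, and let $\zeta\in(0,1)$. In each statement below, $Y$
is a random vector and $B$ is a $\{0,1\}$-valued variable on an enlarged space.
\begin{enumerate}
\item[(a)] There are $k\ge1$ and $L>0$ such that
$\Sigma^{-1/2}S_k=Y+B\psi(G)$. Here $\psi(u)=L\tanh(u/L)$ acts coordinatewise,
$G\sim N(0,I_d)$ is independent of $(Y,B,\etaVec_k)$, and
\[
   p:=\P(B=1)\,\E\psi'(N(0,1))\ge1-\zeta.
\]
\item[(b)] There is $s>0$ such that $T_{2n_0}=Y+sBX$. Here $X$ is uniform on
$[0,1]^d$ and independent of $(Y,B,\etaVec_{2n_0})$, and $\P(B=0)\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:splitting}.
\end{proof}

\subsection{Approximate translations}

\begin{proposition}[Small translations]
\label{prop:small}
Assume \eqref{eq:density}, and let $\eps>0$. There is $c$ such that, for all
large $n$ and all $x\in\R^d$, some modification $T'$ of $T_n$ satisfies
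\[
   \cost(T')\le(1+\eps)\frac{\ip x{\Sigma^{-1}x}}{2n},\qquad
   \|\Delta\|\le c\|x\|,\qquad
   \E\|\Delta\|^2\le c\|x\|^2\Bigl(\frac1n+\frac{\|x\|^2}{n^2}\Bigr),
\]
where $\Delta=T_n+x-T'$.
\end{proposition}

\begin{proof}
Choose the splitting in Lemma~\ref{lem:splitting}(a) with $p^{-2}<1+\eps$.
Apply it independently to $N=\lfloor n/k\rfloor$ disjoint blocks, obtaining
variables $(Y_j,B_j,G_j)$. Put $u=\Sigma^{-1/2}x/(\sqrt k\,Np)$ and replace each
$G_j$ by $G_j+u$. This defines
\[
   T'=T_n+\sqrt k\,\Sigma^{1/2}\sum_{j=1}^NB_j\bigl(\psi(G_j+u)-\psi(G_j)\bigr).
\]
Data processing gives
$\cost(T')\le N\|u\|^2/2=\ip x{\Sigma^{-1}x}/(2kNp^2)$, and $kN/n\to1$.

The terms of the sum are i.i.d.\ and have norm at most $\|u\|$. Since $\psi''$
is bounded, their mean is $pu+O(\|u\|^2)$. Hence $\|\Delta\|=O(\|x\|)$,
$\|\E\Delta\|=O(N\|u\|^2)$, and $\E\|\Delta-\E\Delta\|^2=O(N\|u\|^2)$.
The bounds follow from $N\|u\|^2=O(\|x\|^2/n)$.
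\end{proof}

\begin{proposition}[Translations up to order $n$]
\label{prop:linear}
Assume \eqref{eq:density}. Let $\rho>0$ and $\gamma>\gamma_0\ge1/(2\lambda)$.
Suppose that $\Lambda^*(a)\le\gamma_0\|a\|^2$ on a neighborhood of
$\{\|a\|\le\rho\}$. Then, for every $\delta>0$, all large $n$, and all
$\|x\|\le\rho n$, some modification $T'$ of $T_n$ satisfies
\[
   \cost(T')\le\gamma\|x\|^2/n,\qquad \E\|T_n+x-T'\|^2\le\delta\|x\|^2.
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:small} covers $\|x\|\le\rho_1n$ for some
$\rho_1\in(0,\rho)$. Fix $\zeta>0$. Choose finitely many points $a_j$ in the
compact shell $\{\rho_1\le\|a\|\le\rho\}$ so that each $a$ in the shell has
$\|a-a_j\|\le\zeta\|a\|$ for some $j$. For each $j$, Lemma~\ref{lem:rate}(b)
supplies $Z'$ with mean $a_j$ and divergence at most
$(\gamma_0+\zeta)\|a_j\|^2$.

Given $x=na$ with $a$ in the shell, take the corresponding $Z'$, let
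$(Z_i,Z_i',\eta_i)$ be i.i.d., and put $T'=\sum_iZ_i'$. Then, uniformly in $x$,
\[
   \cost(T')\le(\gamma_0+\zeta)(1+\zeta)^2\frac{\|x\|^2}n,\qquad
   \E\|T_n+x-T'\|^2\le\zeta^2\|x\|^2+O(n).
\]
Since $\|x\|\ge\rho_1n$, it suffices to take $\zeta$ small and then $n$ large.
\end{proof}

\subsection{Exact translations}

\begin{proposition}[Exact translation outside a rare event]
\label{prop:exact}
Assume \eqref{eq:density}, and let $K>0$. There are $c_1,c_2$ such that, for all
large $m$, the sum $T_m$ has a jointly measurable family of modifications
$T^{[z]}$, $\|z\|\le c_1m$, with
\[
   \cost(T^{[z]})\le c_2\|z\|^2/m,\qquad
   \P(T^{[z]}\ne T_m+z)\le e^{-Km}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Necessity.}
Take $U\sim N(0,(P/d)I_d)$. The quantity $\E h(U+S_n\mid\etaVec_n)$ is finite,
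since it is at least $h(U)$ and second moments are finite. If
$\E h(S_n\mid\etaVec_n)=-\infty$, the mutual information is therefore infinite.
Since $\Gamma(r)<\infty$, condition \eqref{eq:entropy} is necessary. We assume
it from now on.

\medskip\noindent
\emph{Lower bound.}
By \eqref{eq:gaussian-lower}, $\liminf_nC_n(P_n)/P_n\ge1/(2\lambda)$. Now let
$a\ne0$ and $0<s<\min\{\Lambda^*(a),r\}$. Choose $\theta$ with
$\ip\theta a-\Lambda(\theta)>s$, and consider the set of outputs
\[
   A_n=\Bigl\{(z,y_1,\ldots,y_n):
   \ip\theta z-\sum_{i=1}^n\Lambda_{y_i}(\theta)\ge ns\Bigr\}.
\]
Markov's inequality, applied conditionally on the states, gives
$\mu_{n,0}(A_n)\le e^{-ns}$. The law of large numbers gives
$\mu_{n,na}(A_n)\to1$.

Let $U=\sqrt n\,a$ with probability $p_n=P_n/(n\|a\|^2)$, and let $U=0$
otherwise. For large $n$, the output law $\bar\mu$ has
$\bar\mu(A_n)\le p_n+e^{-ns}\le2e^{-ns}$. By data processing,
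\[
   C_n(P_n)\ge p_nD(\mu_{n,na}\|\bar\mu)
   \ge p_n\Bigl(\mu_{n,na}(A_n)\log\frac1{\bar\mu(A_n)}-\log2\Bigr)
   \ge(1-o(1))\frac{sP_n}{\|a\|^2}.
\]
Thus $\liminf_nC_n(P_n)/P_n\ge\Gamma(r)$.

\medskip\noindent
\emph{Upper bound: the reference law.}
It is enough to treat $r>0$. Indeed, if $r=0$, then $P_n\ge e^{-nr'}$ eventually
for each $r'>0$. Monotonicity of $C_n(P)/P$ then bounds the upper limit by
$\Gamma(r')$, which decreases to $\Gamma(0)$.

Let $q(z)$ be the probability density proportional to $(1+\|z\|)^{-d-1}$. Put
\[
   \nu=q(z)\,dz\otimes\Law(\etaVec_n),\qquad
   \alpha=P_n/n,\qquad
   \Pi=(1-\alpha)\mu_{n,0}+\alpha\nu.
\]
For finite measures, we write
$D(\beta\|\tau)=\int\log(d\beta/d\tau)\,d\beta$.

Reserve the last $n_0$ summands. Let $E$ be an event determined by the other
summands, their states, and auxiliary variables, all jointly independent of the
reserved pairs. Put $\pi=\P(E)$, and let
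$\beta=\P((T_n+x,\etaVec_n)\in\cdot\,;E)$. We claim that
\begin{equation}
   D(\beta\|\alpha\nu)\le\pi\Bigl(\log\frac1\alpha+c_0\Bigr)
   +(d+1)\,\E\bigl[\log(1+\|T_n+x\|)\mathbf1_E\bigr],
   \label{eq:exceptional}
\end{equation}
where $c_0$ does not depend on $n$, $x$, or $E$.

We may assume $\pi>0$. Conditionally on $E$, the reserved pairs keep their law
and their independence from the rest. Adding an independent vector cannot
decrease entropy. Hence, under $\P(\cdot\mid E)$, the averaged entropy of $T_n$
given $\etaVec_n$ is at least $h_0=\E h(T_{n_0}\mid\etaVec_{n_0})>-\infty$. Also,
$D(\Law(\etaVec_n\mid E)\|\Law(\etaVec_n))\le\log(1/\pi)$. The chain rule gives
\[
   D(\beta/\pi\,\|\,\nu)\le\log(1/\pi)-h_0-\E[\log q(T_n+x)\mid E].
\]
Since $D(\beta\|\alpha\nu)=\pi\log(\pi/\alpha)+\pi D(\beta/\pi\|\nu)$, the claim
follows.

\medskip\noindent
\emph{Upper bound: large translations.}
Fix $\gamma>\Gamma(r)$, and put
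\[
   \rho=\sqrt{r/\gamma},\qquad\rho_0=\sqrt{r/\Gamma(r)}>\rho.
\]
Use $\Pi\ge\alpha\nu$ and \eqref{eq:exceptional} with $E$ the whole space.
Uniformly for $\|x\|\ge\rho n$,
\begin{equation}
   D(\mu_{n,x}\|\Pi)\le nr+o(n)+(d+1)\log(1+\|x\|)
   \le(\gamma+o(1))\frac{\|x\|^2}n.
   \label{eq:large}
\end{equation}

\medskip\noindent
\emph{Upper bound: the remaining translations.}
For $\|a\|<\rho_0$ we have $\min\{\Lambda^*(a),r\}\le\Gamma(r)\|a\|^2<r$, so
$\Lambda^*(a)\le\Gamma(r)\|a\|^2$. Fix $\eps\in(0,1/2)$ with
$\rho/(1-2\eps)<\rho_0$. Divide the summands into three groups, of sizes
\[
   n_1=n-m-n_0,\qquad m=\lceil\eps n\rceil,\qquad n_0.
\]
For large $n$ we have $n_1\ge(1-2\eps)n$. Let $c_1,c_2$ be given by
Proposition~\ref{prop:exact} with $K=2r/\eps$. Only then fix $\delta>0$.

Let $\|x\|\le\rho n$. Apply Proposition~\ref{prop:linear}, with radius
$\rho/(1-2\eps)$, to the first group. Denote the modification by $T'$ and its
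error by $\Delta=T_{n_1}+x-T'$. Apply Proposition~\ref{prop:exact} to the second
group with $z=\Delta\mathbf1_{\{\|\Delta\|\le c_1m\}}$. Leave the third group
unchanged. Let $T''$ be the resulting modification of $T_n$, and put
$E=\{T''\ne T_n+x\}$. This event is of the kind allowed in
\eqref{eq:exceptional}. Lemma~\ref{lem:composition} and Markov's inequality give
\begin{equation}
   \cost(T'')\le\Bigl(\frac\gamma{1-2\eps}+\frac{c_2\delta}\eps\Bigr)\frac{\|x\|^2}n,
   \qquad
   \pi\le\frac{\delta\|x\|^2}{(c_1\eps n)^2}+e^{-2rn}.
   \label{eq:cost-failure}
\end{equation}

Split the two laws according to $E^c$ and $E$:
\[
   \mu_{n,x}=\mu^\circ+\beta,\qquad\Law(T'',\etaVec_n)=\mu^\circ+\beta'.
\]
Both $\beta$ and $\beta'$ have mass $\pi$. The inequality
$(s+t)\log(s+t)\ge s\log s+t\log t$, followed by Jensen's inequality, gives
\[
   \cost(T'')\ge D(\mu^\circ\|\mu_{n,0})+D(\beta'\|\mu_{n,0})
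   \ge D(\mu^\circ\|\mu_{n,0})+\pi\log\pi.
\]
By the log-sum inequality, therefore,
\begin{align}
   D(\mu_{n,x}\|\Pi)
   &\le D\bigl(\mu^\circ\|(1-\alpha)\mu_{n,0}\bigr)+D(\beta\|\alpha\nu)\notag\\
   &\le\cost(T'')+2\alpha+\pi\log(1/\pi)+D(\beta\|\alpha\nu).
   \label{eq:logsum}
\end{align}

To bound the last two terms, use
\[
   \pi\log(1/\pi)\le2rn\pi+e^{-2rn},\qquad
   \log(1+t)\le2rn+e^{-2rn}t\quad(t\ge0).
\]
Both $\log(1/\alpha)$ and $\E\|T_n+x\|$ are $O(n)$. By \eqref{eq:exceptional},
these two terms total at most $c_3n(\pi+e^{-2rn})$, with $c_3$ independent of
$\delta$. Moreover, $\alpha$ and $ne^{-2rn}$ are $o(P_n)$. Substituting
\eqref{eq:cost-failure} in \eqref{eq:logsum} gives, uniformly for
$\|x\|\le\rho n$,
\begin{equation}
   D(\mu_{n,x}\|\Pi)\le\Bigl(\frac\gamma{1-2\eps}+c_4\delta\Bigr)\frac{\|x\|^2}n+o(P_n),
   \label{eq:uniform}
\end{equation}
where $c_4$ is independent of $\delta$.

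By \eqref{eq:large}, inequality \eqref{eq:uniform} holds for all $x$ when $n$ is
large. Now \eqref{eq:duality} yields
\[
   \limsup_{n\to\infty}\frac{C_n(P_n)}{P_n}\le\frac\gamma{1-2\eps}+c_4\delta.
\]
Let $\delta\downarrow0$, then $\eps\downarrow0$, and finally
$\gamma\downarrow\Gamma(r)$.
\end{proof}

\section{Consequences for the capacity per unit energy}
\label{sec:energy}

\subsection{Fixed translations and the general limit}

If $D_{n_0}$ is bounded near zero, then \eqref{eq:density} holds. To see this,
let $X$ be independent and uniform on a small ball. Convexity gives
\[
   D\bigl(\mu_{n_0,0}\,\|\,\Law(T_{n_0}-X,\etaVec_{n_0})\bigr)\le\E D_{n_0}(X)<\infty,
\]
and $T_{n_0}-X$ has a conditional density. Thus
Propositions~\ref{prop:small} and~\ref{prop:linear} apply under the hypotheses
of Theorem~\ref{thm:energy} and Corollary~\ref{cor:translate}.

\begin{proof}[Proof of Corollary~\ref{cor:translate}]
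By \eqref{eq:subadditive}, $D_m(z)\le c_2\|z\|^2/m$ for $m\ge n_0$ and
$\|z\|\le c_1m$. Fix $\eps\in(0,1)$ and put $m=\lceil\eps n\rceil$. Apply
Proposition~\ref{prop:small} to $T_{n-m}$ with $x=\sqrt n\,u$. Then
$\|\Delta\|=O(\sqrt n)$ and $\E\|\Delta\|^2=O(1)$. By \eqref{eq:composition},
\[
   \limsup_{n\to\infty}D_n(\sqrt n\,u)\le\frac{1+\eps}{2(1-\eps)}\ip u{\Sigma^{-1}u}.
\]
Let $\eps\downarrow0$. For the reverse bound, discard the states and use the
ordinary central limit theorem with lower semicontinuity of relative entropy.
\end{proof}

For the rest of the proof of Theorem~\ref{thm:energy}, put $c_*=2\dot C_{n_0}$.
By \eqref{eq:verdu} and \eqref{eq:subadditive},
\begin{equation}
   D_m(z)\le c_*\|z\|^2/m,\qquad m\ge n_0,\quad z\in\R^d.
   \label{eq:global}
\end{equation}

\begin{proof}[Proof of \eqref{eq:energy}]
The Donsker--Varadhan inequality, applied conditionally, gives
\begin{equation}
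   D_n(x)\ge\E\Bigl(\ip\theta x-\sum_{i=1}^n\Lambda_{\eta_i}(\theta)\Bigr)_+.
   \label{eq:dv}
\end{equation}
In particular $D_n(na)\ge n\Lambda^*(a)$. Together with \eqref{eq:verdu} and
\eqref{eq:gaussian-lower}, this shows that
\begin{equation}
   \dot C_n\ge\max\{\Gamma(\infty),\kappa\},\qquad n\ge1.
   \label{eq:energy-lower}
\end{equation}
This bound does not use finiteness of $\dot C_{n_0}$.

Let $\gamma$ exceed the maximum in \eqref{eq:energy-lower}. Choose $k$ and
$\rho>0$ such that $D_k(x)\le\gamma\|x\|^2/k$ for $\|x\|\ge\rho$. For
$\|x\|\ge\rho n$, inequality \eqref{eq:subadditive} gives
$D_n(x)\le\gamma\|x\|^2/(k\lfloor n/k\rfloor)$.

For $\|x\|\le\rho n$, let $m=\lceil\eps n\rceil$ with $0<\eps<1/2$. Apply
Proposition~\ref{prop:linear} to $T_{n-m}$, with radius $2\rho$ and
$\gamma_0=\Gamma(\infty)$. By \eqref{eq:composition} and \eqref{eq:global},
\[
   D_n(x)\le\Bigl(\frac\gamma{n-m}+\frac{c_*\delta}m\Bigr)\|x\|^2.
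\]
Thus $\limsup_n\dot C_n\le\gamma/(1-\eps)+c_*\delta/\eps$. Let
$\delta\downarrow0$, then $\eps\downarrow0$, and then let $\gamma$ decrease to
the maximum.
\end{proof}

\subsection{Subgaussian components}

\begin{lemma}[A bound for $\kappa$]
\label{lem:kappa}
Assume \eqref{eq:global}, and let $\gamma>0$. Suppose that for each
$\delta\in(0,1)$ there are arbitrarily large $n$ with the following property.
For all $a$ of sufficiently large norm, some modification $T'$ of $T_n$
satisfies
\[
   \cost(T')\le(\gamma+\delta)n\|a\|^2,\qquad
   \E\|T_n+na-T'\|^2\le\delta n^2\|a\|^2.
\]
Then $\kappa\le\gamma$.
\end{lemma}

\begin{proof}
Choose such an $n$ with $\sqrt\delta\,n\ge n_0$. Apply \eqref{eq:composition}
with $m=\lceil\sqrt\delta\,n\rceil$. This gives
$\kappa\le(1+2\sqrt\delta)(\gamma+\delta+c_*\sqrt\delta)$. Let
$\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}(a)]
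We have $\Lambda^*(a)\le\Gamma(\infty)\|a\|^2<\infty$ for all $a$.
Lemma~\ref{lem:rate}(b) gives $Z'$ with mean $a$ and divergence at most
$\Gamma(\infty)\|a\|^2+1$. The Donsker--Varadhan inequality with
$g(z)=c\|z\|^2$ shows that $\E\|Z'\|^2\le c_1(1+\|a\|^2)$. Hence
$T'=\sum_iZ_i'$ has cost at most $n\Gamma(\infty)\|a\|^2+n$ and mean square
error at most $c_2n(1+\|a\|^2)$. Lemma~\ref{lem:kappa} gives
$\kappa\le\Gamma(\infty)=1/(2v)$.
\end{proof}

\subsection{Conditionally log-concave components}

We use two further lemmas, both proved in Appendix~\ref{app:convex}. The second
is a form of the support-constraint argument of Calafiore and Campi
\cite{calafiore}.

\begin{lemma}[Contraction toward a point]
\label{lem:contraction}
Let $X$ be centered with density $e^{-V}$, where $V$ is convex and lower
semicontinuous. Let $\ell$ be its cumulant generating function. For $0<t<1$ and
$z\in\R^d$,
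\begin{align}
   (1-t)\bigl(V(z)-h(X)\bigr)&\le\ell^*(z)+d\log(1/t),\label{eq:potential}\\
   D\bigl(\Law((1-t)z+tX)\,\|\,\Law(X)\bigr)&\le\ell^*(z)+2d\log(1/t).
   \label{eq:contraction}
\end{align}
\end{lemma}

\begin{lemma}[Intersections of random convex sets]
\label{lem:helly}
Let $K_1,\ldots,K_N$ be i.i.d.\ random compact convex subsets of $\R^d$, possibly
empty. Suppose $\P(\theta\in K_1)\le p$ for every $\theta$. With probability at
least $1-N^{d+1}p$, no point belongs to more than $d$ of these sets.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:energy}(b)]
By log-concavity, almost every $\Lambda_y$ is finite near zero. Let
$\theta\to0$ along an eigenvector for $\lambda$. Bounded convergence gives
$w\le\lambda$, and hence $w\le v$. By \eqref{eq:energy}, it remains to prove
that $\dot C_n\ge1/(2w)$ and $\kappa\le1/(2w)$.

\emph{Lower bound.}
Let $s>w$. The definition of $w$, with $R=2ns$, supplies $\theta\ne0$ such that
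\[
   \E\min\{\Lambda_\eta(\theta),ns\|\theta\|^2\}\le s\|\theta\|^2/2.
\]
Take $x=ns\theta$ in \eqref{eq:dv}. For nonnegative numbers,
$(u-\sum_iu_i)_+\ge u-\sum_i\min\{u_i,u\}$. Therefore
$D_n(x)\ge ns\|\theta\|^2/2=\|x\|^2/(2ns)$. Thus $\dot C_n\ge1/(2w)$ for every
$n$. In particular $w>0$.

\emph{Upper bound.}
Fix $0<w_1<w_2<w$, and put $\gamma=1/(2w_1)$. Choose $R$ such that
\begin{equation}
   \E\min\{2\Lambda_\eta(\theta)/\|\theta\|^2,R\}\ge w_2
   \qquad\text{for all }\theta\ne0.
   \label{eq:truncated}
\end{equation}
Given $\delta\in(0,1)$, set $t=\sqrt\delta/4$ and $A=(\gamma+1)/t$. Choose $N>d$
with $dA/N\le\delta/2$. Let $n=Nl$, and divide the states into $N$ blocks of
length $l$. Write $\ell_j$ for the average of the $\Lambda_{\eta_i}$ over block
$j$, and put $\bar\ell=N^{-1}\sum_j\ell_j$. For fixed $a\ne0$, define the
compact convex sets
\[
   K_j=\bigl\{\theta:\|\theta\|\le A\|a\|,\
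   \ip\theta a-\ell_j(\theta)\ge\gamma\|a\|^2\bigr\}.
\]

If $\theta\in K_j$, then $\theta\ne0$ and
$\ell_j(\theta)\le w_1\|\theta\|^2/2$. By \eqref{eq:truncated} and Chebyshev's
inequality,
\[
   \P(\theta\in K_j)\le\frac{R^2}{l(w_2-w_1)^2}.
\]
This bound is independent of $a$. By Lemma~\ref{lem:helly}, for all sufficiently
large $l$ the following holds for every $a\ne0$: outside an event $E_a$ of
probability at most $\delta/2$, determined by the states, no point lies in more
than $d$ of the $K_j$.

On $E_a^c$, since $\ell_j\ge0$, Fenchel duality
\cite[Theorem~16.4]{rockafellar} gives
\begin{align*}
   \min_b\bigl\{\bar\ell^{\,*}(b)+A\|a\|\,\|a-b\|\bigr\}
   &=\max_{\|\theta\|\le A\|a\|}\bigl\{\ip\theta a-\bar\ell(\theta)\bigr\}\\
   &\le\Bigl(\gamma+\frac{dA}N\Bigr)\|a\|^2.
\end{align*}
Choose a minimizer $b=b(\etaVec_n)$ measurably \cite[Ch.~14]{rw}. It satisfies
$\bar\ell^{\,*}(b)\le(\gamma+\delta/2)\|a\|^2$ and $\|a-b\|\le t\|a\|$.

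Put $T'=(1-t)nb+tT_n$ on $E_a^c$, and $T'=T_n$ on $E_a$. Given the states, $T_n$
is centered and log-concave, with cumulant generating function $n\bar\ell$. Thus
\eqref{eq:contraction} gives
\[
   \cost(T')\le(\gamma+\delta/2)n\|a\|^2+2d\log(1/t).
\]
The error $T_n+na-T'$ equals $na$ on $E_a$. On $E_a^c$, its norm is at most
$\|T_n\|+2tn\|a\|$. For fixed $n$ and $\|a\|\to\infty$, its mean square is
therefore at most $(3\delta/4+o(1))n^2\|a\|^2$. Lemma~\ref{lem:kappa} gives
$\kappa\le1/(2w_1)$. Let $w_1\uparrow w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
Here $\Lambda$ is finite near zero, so
$w=v=\inf_{\theta\ne0}2\Lambda(\theta)/\|\theta\|^2$. If $v=0$, use
\eqref{eq:energy-lower}. If $v>0$, it suffices by Theorem~\ref{thm:energy}(b) to
prove that $\dot C_1<\infty$.

Let $f=e^{-V}$ be the density of $Z$. Since $\Lambda^*(z)\le\|z\|^2/(2v)$,
inequality \eqref{eq:potential} gives $V(z)\le c(1+\|z\|^2)$. The function $V$
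is convex and bounded below. Hence its increment $H=V(z+x)-V(z)$ satisfies
$|H|\le c_1\|x\|(1+\|z\|+\|x\|)$. Consequently,
\begin{align*}
   D_1(x)+D_1(-x)&=\int H\,\bigl(f(z)-f(z+x)\bigr)\,dz\\
   &\le\int\min\{H^2,|H|\}\bigl(f(z)+f(z+x)\bigr)\,dz\le c_2\|x\|^2.
\end{align*}
The last step uses $H^2$ when $\|x\|\le1$ and $|H|$ otherwise.
\end{proof}

\appendices

\section{Proof of the splitting lemma}
\label{app:splitting}

\subsection{A nearly Gaussian component}

Let $\phi_d$ be the standard Gaussian density. Let $f_j$ be the conditional
density of $\Sigma^{-1/2}S_{jn_0}$ given the states. We first show that, for each
$L>0$, almost surely,
\begin{equation}
   \liminf_{j\to\infty}\ \operatorname*{ess\,inf}_{[-L,L]^d}\frac{f_j}{\phi_d}\ge1.
   \label{eq:local}
\end{equation}

Write $\Sigma^{-1/2}S_{jn_0}=j^{-1/2}\sum_{i\le j}X_i$, where the $X_i$ are the
whitened normalized sums of blocks of length $n_0$. Let $\chi_i$ be the
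conditional characteristic function of $X_i$, and put
\[
   b_i=\inf_{u\ne0}\frac{1-|\chi_i(u)|}{\min\{\|u\|^2,1\}}.
\]
These variables are i.i.d.\ and lie in $(0,1]$. Indeed, a law with a density has
nonsingular covariance, satisfies $|\chi_i(u)|<1$ for $u\ne0$, and has
$\chi_i(u)\to0$ at infinity.

Apply the strong law to the $b_i$, to the conditional covariances, and to the
conditional expectations of $\|X_i\|^2\mathbf1_{\{\|X_i\|>R\}}$ for integer $R$.
For almost every state sequence, the average covariance tends to $I_d$, the
Lindeberg condition holds, and $\sum_{i=3}^jb_i\ge cj$ for large $j$. Fix such a
sequence.

Truncate the conditional densities of $X_1,X_2$ at a fixed height. This gives
$g_1,g_2\in L^1\cap L^2$, whose masses $m_1,m_2$ can be made arbitrarily close
to one. Using them in the convolution gives a minorant of $f_j$ with Fourier
transform
\[
   \widehat g_1(u/\sqrt j)\,\widehat g_2(u/\sqrt j)\prod_{i=3}^j\chi_i(u/\sqrt j).
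\]
By the Lindeberg--Feller theorem, this converges pointwise to
$m_1m_2e^{-\|u\|^2/2}$. On $\|u\|\le\sqrt j$, its modulus is at most
$e^{-c\|u\|^2}$. The integral of its modulus over the complement is at most
$j^{d/2}e^{-cj}\|\widehat g_1\|_2\|\widehat g_2\|_2$. By Fourier inversion, the
minorant converges uniformly to $m_1m_2\phi_d$. This proves \eqref{eq:local}.

Next consider the density of $\psi(N(0,1))$. At the point $L\tanh u$, the
logarithm of its ratio to $\phi_1$ is
\[
   2\log\cosh u-\frac{L^2}2(u^2-\tanh^2u)
   \le u^2\Bigl[1-\frac{L^2}2\Bigl(1-\frac{\tanh^2u}{u^2}\Bigr)\Bigr].
\]
Fix $\eps\in(0,1)$. For large $L$, the bracket is negative whenever
$u^2\ge\eps$, so the expression is at most $\eps$ everywhere. Choose $L$ so that,
in addition, $\E\psi'(N(0,1))\ge1-\eps$.

By \eqref{eq:local}, there is $k=jn_0$ such that $f_j\ge(1-\eps)\phi_d$ on
$[-L,L]^d$ for a set of states of probability at least $1-\eps$. For these
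states, the conditional law of $\Sigma^{-1/2}S_k$ dominates
$(1-\eps)e^{-d\eps}\Law(\psi(G))$. Let $B=1$ with conditional probability
$(1-\eps)e^{-d\eps}$ on this set, and let $B=0$ off it. Put $Y=0$ when $B=1$, and
draw $Y$ from the normalized residual law when $B=0$. With an independent $G$,
this gives the required representation, and $p\ge(1-\eps)^3e^{-d\eps}$. Taking
$\eps$ small proves Lemma~\ref{lem:splitting}(a).

\subsection{A uniform component}

The conditional density $f$ of $T_{2n_0}$ is a convolution of two densities.
Truncating one factor exhibits it as an increasing limit of continuous
functions, so it is lower semicontinuous. On each dyadic cube of side $2^{-j}$,
let $f^{(j)}$ equal the essential infimum of $f$ on that cube. Then
$f^{(j)}\le f$ and $f^{(j)}\to f$ almost everywhere. By dominated convergence,
$\E\int f^{(j)}\ge1-\zeta$ for some $j$.

Put $s=2^{-j}$, and let $B=1$ with conditional probability $\int f^{(j)}$. When
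$B=1$, choose a cube with probability proportional to its mass under $f^{(j)}$,
and let $Y$ be its lower corner. When $B=0$, draw $Y$ from the normalized
residual law. Adding $sBX$, with $X$ independent and uniform on $[0,1]^d$,
proves Lemma~\ref{lem:splitting}(b). \qed

\section{Proof of the exact-translation proposition}
\label{app:exact}

\subsection{Sums of scalar uniform variables}

Let $\Phi$ be the standard normal distribution function. Represent $M$
independent uniform variables as $\Phi(G_i)$, with independent standard normal
$G_i$. The mean $\bar G\sim N(0,1/M)$ is independent of the differences
$\omega_i=G_i-\bar G$. The sum of the uniform variables is $F(\bar G)$, where
\[
   F(u)=\sum_{i=1}^M\Phi(\omega_i+u).
\]
We translate the sum by changing only $\bar G$.

Fix $A>0$ and condition on $(\omega_i)$. If $\sum_i\omega_i^2>A^2M$, make no
change. Otherwise, Jensen's inequality and $\sum_i\omega_i=0$ give, for
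$|u|\le A+1$,
\[
   F'(u)\ge bM,\qquad b=(2\pi)^{-1/2}e^{-(A^2+(A+1)^2)/2}<1.
\]
Also $|F''|\le M$. Let $\widetilde F$ agree with $F$ on $[-A-1,A+1]$, and
continue it along its tangent lines outside this interval. Then
$\widetilde F'\ge bM$ everywhere, and $\widetilde F'$ is $M$-Lipschitz.

For $|x|\le b^2M/2$, define the increasing $C^1$ diffeomorphism
$\tau(u)=\widetilde F^{-1}(\widetilde F(u)+x)$. Since
$\tau'(u)=\widetilde F'(u)/\widetilde F'(\tau(u))$,
\[
   |\tau(u)-u|\le\frac{|x|}{bM}\le\frac12,\qquad
   |\tau'(u)-1|\le\frac{|x|}{b^2M}\le\frac12.
\]
A change of variables, followed by Gaussian integration by parts, gives
\begin{align}
   D\bigl(\Law(\tau(\bar G))\,\|\,\Law(\bar G)\bigr)
   &=\E\Bigl[\frac M2\bigl(\tau(\bar G)^2-\bar G^2\bigr)-\log\tau'(\bar G)\Bigr]\notag\\
   &=\E\Bigl[\frac M2\bigl(\tau(\bar G)-\bar G\bigr)^2
      +\tau'(\bar G)-1-\log\tau'(\bar G)\Bigr]\notag\\
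   &\le\frac{2x^2}{b^4M}.
   \label{eq:scalar-cost}
\end{align}
Here we used $t-\log(1+t)\le t^2$ for $|t|\le1/2$.

If $|\bar G|\le A$, then $F(\tau(\bar G))=F(\bar G)+x$. Since
$\sum_iG_i^2=\sum_i\omega_i^2+M\bar G^2$, the unconditional probability that the
construction fails to translate the sum by $x$ is at most
\begin{equation}
   \P\Bigl(\sum_{i=1}^MG_i^2>A^2M\Bigr)\le\bigl(\sqrt2\,e^{-A^2/4}\bigr)^M.
   \label{eq:scalar-failure}
\end{equation}

\subsection{Completion of the proof of Proposition~\ref{prop:exact}}

Apply Lemma~\ref{lem:splitting}(b) independently to $N=\lfloor m/(2n_0)\rfloor$
blocks, and let $M=\sum_jB_j$. Then $\P(M<N/2)\le2^N\zeta^{N/2}$. On that event,
make no change.

Otherwise, condition on the states, the variables $(Y_j,B_j)$, and the summands
outside the blocks. Up to a constant vector, $T_m/s$ now has independent
coordinates, each a sum of $M$ uniform variables. If $\|z\|\le sb^2N/4$, apply
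the scalar construction to coordinate $i$ with $x=z_i/s$. This defines a jointly
measurable family $T^{[z]}$. By \eqref{eq:scalar-cost}, the chain rule, and data
processing,
\[
   \cost(T^{[z]})\le\frac{4\|z\|^2}{s^2b^4N}.
\]
For $A\ge2$, inequality \eqref{eq:scalar-failure} gives
\[
   \P(T^{[z]}\ne T_m+z)\le(4\zeta)^{N/2}+d\bigl(\sqrt2\,e^{-A^2/4}\bigr)^{N/2}.
\]
For large $m$ we have $N\ge m/(4n_0)$. Choosing $\zeta$ small and $A$ large, in
terms of $K$ and $n_0$, makes the last bound at most $e^{-Km}$ for all large
$m$. \qed

\section{Convexity lemmas}
\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
(a) Let $\theta_j\to0$ with $\theta_j/\|\theta_j\|\to u$. Apply Fatou's lemma
conditionally to the nonnegative variables
$e^{\ip{\theta_j}Z}-1-\ip{\theta_j}Z$. This gives
\[
   \liminf_j\frac{\Lambda_\eta(\theta_j)}{\|\theta_j\|^2}\ge\frac12\E[\ip uZ^2\mid\eta].
\]
A second application shows that
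$\liminf_{\theta\to0}2\Lambda(\theta)/\|\theta\|^2\ge\lambda$.

Thus, for $0<\lambda_1<\lambda$, there is $t>0$ such that
$\Lambda(\theta)\ge\lambda_1\|\theta\|^2/2$ for $\|\theta\|\le t$. By convexity,
$\Lambda(\theta)\ge\lambda_1t\|\theta\|/2$ for $\|\theta\|\ge t$. Hence
$\Lambda^*(a)\le\|a\|^2/(2\lambda_1)$ for $\|a\|\le\lambda_1t/2$, and
\[
   \Gamma(r)\le\max\Bigl\{\frac1{2\lambda_1},\frac{4r}{\lambda_1^2t^2}\Bigr\}.
\]
This proves finiteness and the limit at zero. Exchanging suprema gives
$\Gamma(r)\uparrow\Gamma(\infty)$. Finally, for $s>0$, Legendre duality shows
that $\Lambda^*\le\|\cdot\|^2/(2s)$ if and only if $\Lambda\ge s\|\cdot\|^2/2$.
Hence $\Gamma(\infty)=1/(2v)$.

(b) Let $J(a)$ be the infimum of $D(Q\|\Law(Z,\eta))$ over laws $Q$ whose state
marginal is $\Law(\eta)$ and whose first marginal is square-integrable with mean
$a$. Then $J$ is convex and nonnegative, and $J(0)=0$. The Donsker--Varadhan
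inequality, applied conditionally, gives $J^*\le\Lambda$.

For the converse, let $g_R(z)$ be $\ip\theta z$ clipped to $[-R,R]$. Let $Q$ have
density $e^{g_R(Z)}/\E[e^{g_R(Z)}\mid\eta]$ with respect to $\Law(Z,\eta)$. This
density is bounded, and it is at most one where $\ip\theta Z<-R$. Therefore
\[
   J^*(\theta)\ge\E\log\E[e^{g_R(Z)}\mid\eta]-\E\bigl(-\ip\theta Z-R\bigr)_+.
\]
The logarithm is bounded below by the integrable variable
$-\E[|\ip\theta Z|\mid\eta]$. Fatou's lemma, as $R\to\infty$, gives
$J^*(\theta)\ge\Lambda(\theta)$.

Thus $\Lambda^*=J^{**}$ is the closure of $J$. The two functions agree on the
interior of the domain of $\Lambda^*$
\cite[Theorems~7.4 and~12.2]{rockafellar}. Draw $Z'$, given $\eta$, from a nearly
optimal $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Convexity gives $V(tx)\le tV(x)+(1-t)V(0)$. Jensen's inequality gives
$V(0)\le\E V(X)=h(X)$. Hence
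\[
   \log\int e^{-tV}\le(1-t)h(X)+d\log(1/t).
\]
If $x\mapsto\ip\theta x-s$ is an affine minorant of $(1-t)V$, then
$\ell(\theta)\le s+\log\int e^{-tV}$. Thus
$\ip\theta z-s\le\ell^*(z)+\log\int e^{-tV}$. Taking the supremum over affine
minorants proves \eqref{eq:potential}.

The divergence in \eqref{eq:contraction} equals
\[
   \E V\bigl((1-t)z+tX\bigr)-h(X)+d\log(1/t).
\]
By convexity, this is at most $(1-t)(V(z)-h(X))+d\log(1/t)$. Now apply
\eqref{eq:potential}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Suppose $K_1,\ldots,K_{d+1}$ have a common point, and let $\theta_*$ be the point
of smallest norm in their intersection. Adjoin the open ball
$\{\|\theta\|<\|\theta_*\|\}$ to obtain $d+2$ convex sets with empty
intersection. By Helly's theorem, some $d+1$ of them have empty intersection,
and the ball must be one of these.

Consequently, for some $j\le d+1$, the point $\theta_*$ is also the unique point
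of smallest norm in $\bigcap_{i\le d+1,\,i\ne j}K_i$. For fixed $j$, the latter
point, when it exists, is a measurable function of the other sets
\cite[Ch.~14]{rw}. By independence, it belongs to $K_j$ with probability at most
$p$. Hence $\P(K_1\cap\cdots\cap K_{d+1}\ne\varnothing)\le(d+1)p$. A union bound
finishes the proof, since $\binom N{d+1}(d+1)\le N^{d+1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ihara}
S.~Ihara, ``On the capacity of channels with additive non-Gaussian noise,''
\emph{Inf. Control}, vol.~37, pp.~34--39, 1978.

\bibitem{barron}
A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.},
vol.~14, pp.~336--342, 1986.

\bibitem{bcg2013}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Rate of convergence and
Edgeworth-type expansion in the entropic central limit theorem,''
\emph{Ann. Probab.}, vol.~41, pp.~2479--2512, 2013.

\bibitem{ma}
Z.-M. Ma, L.-Q. Yao, S.~Yuan, and H.-Z. Zhang, ``Entropic conditional central
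limit theorem and Hadamard compression,'' \emph{Ann. Appl. Probab.}, vol.~36,
pp.~2680--2720, 2026.

\bibitem{yeentropy}
T.~Ye, L.-Q. Yao, S.~Yuan, and G.~Wang, ``A finite-entropy criterion for the
entropic conditional central limit theorem,'' arXiv:2608.30579, 2026.

\bibitem{yeyao}
T.~Ye and L.-Q. Yao, ``Conditional Fisher-information central limit theorems
under log-concavity with information-theoretic consequences,''
arXiv:2609.07150, 2026.

\bibitem{johnson}
O.~Johnson and A.~Barron, ``Fisher information inequalities and the central
limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, pp.~391--409,
2004.

\bibitem{prelov}
V.~V. Prelov and E.~C. van der Meulen, ``An asymptotic expression for the
information and capacity of a multidimensional channel with weak input
signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1728--1735, 1993.

\bibitem{verdu1990}
S.~Verd\'u, ``On channel capacity per unit cost,''
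\emph{IEEE Trans. Inf. Theory}, vol.~36, pp.~1019--1030, 1990.

\bibitem{verdu2002}
S.~Verd\'u, ``Spectral efficiency in the wideband regime,''
\emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~1319--1343, 2002.

\bibitem{bcg2019}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``R\'enyi divergence and the
central limit theorem,'' \emph{Ann. Probab.}, vol.~47, pp.~270--323, 2019.

\bibitem{altschuler}
J.~M. Altschuler and S.~Chewi, ``Shifted composition I: Harnack and reverse
transport inequalities,'' arXiv:2311.14520, 2023.

\bibitem{bally}
V.~Bally and L.~Caramellino, ``Asymptotic development for the CLT in total
variation distance,'' \emph{Bernoulli}, vol.~22, pp.~2442--2485, 2016.

\bibitem{calafiore}
G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions
and confidence levels,'' \emph{Math. Program.}, vol.~102, pp.~25--46, 2005.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

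\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer,
1998.

\end{thebibliography}

\end{document}
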